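\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{innerassumption}{Assumption}
\newenvironment{assumption}[1]
 {\renewcommand{\theinnerassumption}{#1}\begin{innerassumption}}
 {\end{innerassumption}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\tb}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Using a smaller threshold to simplify the proof of posterior concentration for early rejection MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) replaces likelihood evaluations by simulations. The early rejection sampler (ejMCMC) of Cao, Wang and Zhou avoids many of these simulations by screening parameters with a discrepancy model. However, screening changes the target distribution, and their posterior concentration theorem places three assumptions on the discrepancy model, one of them only for non-uniform kernels. In this article, we give a short self-contained proof that uses one of the three. We apply that assumption at a fraction of the working threshold, which bounds the ejMCMC weight between two indicator functions. Taking expectations then gives concentration, with a rate, for uniform and non-uniform kernels at once. In addition, we make explicit the conditions on the threshold and on identification that the original statement leaves implicit, and we use toy examples to show that they cannot be omitted.
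\end{abstract}

\section{Introduction}

Many statistical models are easy to simulate although their likelihood cannot be evaluated. Approximate Bayesian computation (ABC) handles such a model by weighting a parameter according to the distance between the data it generates and the data observed. The result is not the exact posterior, so one has to check that it still concentrates at the true parameter as the sample size grows.

\citet{marjoram} embedded ABC in a Markov chain Monte Carlo (MCMC) sampler. \citet{picchini} noticed that some proposals can be rejected before any data are simulated. \citet{cao24} introduced ejMCMC, which rejects further proposals using a prediction $h(\tb)$ of the discrepancy.

On the theoretical side, \citet{frazier18} obtained concentration rates for ABC with a uniform kernel, and \citet{bernton} obtained similar rates for the Wasserstein distance. \citet{li} allowed general kernels under stronger conditions on the summary statistics. Theorem~1 of \citet{cao24} extends concentration to the ejMCMC target. It uses two assumptions on $h$ for the uniform kernel, and for other kernels a third one that compares $h$ with the simulated discrepancy. \citet{cao26} gave an analogous theorem for screening by a low-fidelity simulator.

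In this article, we prove Theorem~1 of \citet{cao24} from a single pointwise inequality. The difficulty with a general kernel is that it may vanish at the edge of its support, so a parameter with $h(\tb)$ just below the threshold $\eps$ carries almost no weight. But the second assumption of \citet{cao24} is made for every threshold. Applied at $\eps/3$, it supplies parameters that stay away from the edge, and these alone bound the normalizing constant from below. Consequently, we never compare $h$ with the simulated discrepancy, we need no separate argument for non-uniform kernels, and the other two assumptions on $h$ can be dropped. The only tools are the triangle and H\"older inequalities; no earlier concentration theorem is invoked.

Bounding the numerator and denominator of an ABC posterior through these two inequalities is the method of \citet{frazier18}. Enclosing a kernel between two boxes is a standard device in nonparametric regression \citep[Chapter~5]{gyorfi}. Our contribution is the change of threshold, after which screening and general kernels require no step beyond those needed for ordinary ABC. We compare with \citet{cao24} on the basis of their main text, as we did not have their appendix, and we describe the supplementary proof of \citet{frazier18} from memory.

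Section~\ref{sec:abc} defines the target distribution. Section~\ref{sec:main} states the assumptions and results. Section~\ref{sec:toy} examines the hypotheses through four examples, and Section~\ref{sec:conc} concludes. The complete proof is in Appendix~\ref{app} and does not depend on the examples.

\section{Approximate Bayesian computation with early rejection}
\label{sec:abc}

\subsection{Basic notation}

Let $\Pi$ be a prior probability measure on $\Theta\subset\mathbb{R}^p$, and let $d$ be a metric on $\Theta$. A data set of size $T$ has law $P_{\tb}$, and the observed data set $\yb$ is drawn from $P_{\tb_0}$. For a summary statistic $S$ and a metric $\rho$, the discrepancy of a synthetic data set $\xb$ is $\Delta=\rho(S(\xb),S(\yb))$. We write $\PP$ and $\E$ for probability and expectation under $\tb\sim\Pi$ and $\xb\sim P_{\tb}$, with $\yb$ held fixed.

The kernel $K\ge0$ attains its maximum $K(0)>0$ at zero, is continuous there, and vanishes on $(1,\infty)$. Put $K_\eps(z)=K(z/\eps)/K(0)$, and fix $\kappa\in(0,1/3]$ such that
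\begin{equation}\label{eq:k}
k:=\inf_{0\le z\le 7\kappa/3}K(z)/K(0)>0 .
\end{equation}
We can take $\kappa=1/3$ for every kernel that is continuous and positive on $[0,1)$, and hence for all the kernels listed by \citet{cao24}.

\subsection{The target of ejMCMC}

The discrepancy model is a measurable function $h:\Theta\to[0,\infty)$; a negative predicted distance is read as zero. It may depend on $T$, on $\yb$ and on training simulations, and it is held fixed under $\PP$. The ejMCMC target, Equation~(6) of \citet{cao24}, is
\begin{equation}\label{eq:target}
\hat\Pi_\eps(A\mid\yb)=\frac{\E[W\,\I(\tb\in A)]}{\E[W]},
\qquad W=\min\{K_\eps(\Delta),K_\eps(h(\tb))\}.
\end{equation}
Ordinary ABC is the case $h\equiv0$. Posterior concentration means that, for each $\delta>0$,
\begin{equation}\label{eq:goal}
\hat\Pi_{\eps}\{d(\tb,\tb_0)>\delta\mid\yb\}=o_P(1)\qquad(T\to\infty)
\end{equation}
for a suitable threshold. The threshold may be a small constant or a sequence $\eps_T\to0$, and we cover both.

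\section{Posterior concentration based on a smaller threshold}
\label{sec:main}

\subsection{Assumptions}

Let $b(\tb)$ denote the limit of the summary statistic under $P_{\tb}$, and write
\[
\beta=\rho(b(\tb),b(\tb_0)),\qquad e=\rho(S(\xb),b(\tb)).
\]
We use Assumptions 1--3 of \citet{frazier18} in the following form, where $\beta_0\in(0,1]$ is a small constant.

\begin{assumption}{F1}\label{F1}
For all $\tb$ and $u>0$, $P_{\tb}(e>u)\le c(\tb)r_T(u)$. Here each $r_T$ is non-increasing, $r_T(u)\to0$ for each $u>0$, and $c$ is a finite function with $\bar c=\int c\,d\Pi<\infty$.
\end{assumption}

\begin{assumption}{F2}\label{F2}
There are $C,D>0$ such that $\Pi(\beta\le\xi)\ge C\xi^D$ for $0<\xi\le\beta_0$.
\end{assumption}

\begin{assumption}{F3}\label{F3}
There are $L,\alpha>0$ such that $d(\tb,\tb_0)\le L\beta^\alpha$ whenever $\beta\le\beta_0$.
\end{assumption}

Fix $q\in[1,\infty]$ for which $c_q=\|c\,\I(\beta\le\beta_0)\|_{L^q(\Pi)}$ is finite. The value $q=1$ is always allowed. Alternatives (i) and (ii) in Assumption~1 of \citet{frazier18} allow $q=\infty$ and some $q>1$, respectively, so we need not treat them separately.

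\medskip
\noindent\textit{Remark.} \citet{frazier18} take $b$ continuous and injective, and write the inequality in \ref{F3}, with norms as the metrics, on a neighbourhood of $\tb_0$. For compact $\Theta$ this implies \ref{F3}, because $\beta$ is then bounded away from zero outside that neighbourhood. In general the neighbourhood must be understood to contain a set $\{\beta\le\beta_0\}$. Otherwise even ordinary ABC can fail to concentrate (Section~\ref{ex:ident}).

\medskip
Our only condition on $h$ is Assumption~2 of \citet{cao24}.

\begin{assumption}{C2}\label{C2}
For every level $t>0$ there is a constant $\gamma_1(t)\in[0,1)$ such that
\[
\Pi(h\ge t,\ \beta\le t/3)\le\gamma_1(t)\,\Pi(\beta\le t/3).
\]
\end{assumption}

The constant does not depend on $T$ or on the data, but it may tend to one as $t\to0$. The two assumptions that we do not use are their Assumption~1, that $\{h<\eps\}$ meets the support of the ABC posterior in a non-null set, and their Assumption~3, that for every $\eps$ there is $\gamma_2<1$ with
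\begin{equation}\label{eq:C3}
\PP(h<\eps,\ \Delta<h)\le\gamma_2\,\PP(h<\eps,\ \Delta<\eps).
\end{equation}

\subsection{Properties of the ejMCMC target}

The following proposition contains everything that we need to know about the weight $W$.

\begin{proposition}\label{prop:box}
Let $\eps>0$, $s=\kappa\eps$ and $G=\{\tb:h(\tb)<s,\ \beta\le s/3\}$. If $\rho(S(\yb),b(\tb_0))\le s$, then for all $(\tb,\xb)$,
\begin{equation}\label{eq:box}
k\,\I(\tb\in G,\ e\le s)\ \le\ W\ \le\ \I(\beta\le 4\eps/3+e).
\end{equation}
\end{proposition}

Proposition~\ref{prop:box} shows that a distant parameter receives weight only when the simulation error $e$ is large, whereas a parameter in $G$ receives weight at least $k$ when $e$ is small. Assumption~\ref{C2} at level $s$ is exactly a lower bound on $\Pi(G)$.

\citet{cao24} note that concentration depends on the speed of $\eps_T$, but their theorem does not display a condition on it. For $\eps_T\in(0,\beta_0]$, put $m_T=\{1-\gamma_1(\kappa\eps_T)\}\eps_T^D\le1$. Our conditions are
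\begin{align}
r_T(\kappa\eps_T)&=o(m_T^{1/q}),\tag{T1}\label{T1}\\
r_T(u)&=o(m_T)\quad\text{for each fixed }u>0.\tag{T2}\label{T2}
\end{align}

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{F1}--\ref{F3} and \ref{C2} hold.
\begin{enumerate}
\item[(i)] Under \eqref{T1}, with probability tending to one, $\E[W]>0$ and
\begin{equation}\label{eq:rate}
\hat\Pi_{\eps_T}(\beta>4\eps_T/3+u\mid\yb)\le C'\,\frac{r_T(u)}{m_T}
\quad\text{for all }u>0,
\end{equation}
where $C'=2\bar c\,(3/\kappa)^D/(kC)$.
\item[(ii)] Let $\delta>0$ and $\eta=\min\{\beta_0,(\delta/L)^{1/\alpha}\}$. Under \eqref{T1} and \eqref{T2}, the concentration property \eqref{eq:goal} holds with $\eps=\eps_T$ provided that $\eps_T\le\eta/2$ for large $T$. In particular, it holds for every $\delta$ if $\eps_T\to0$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:exist}
Under Assumptions \ref{F1} and \ref{C2}, conditions \eqref{T1} and \eqref{T2} hold for every constant threshold in $(0,\beta_0]$, and for some sequence $\eps_T\to0$.
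\end{proposition}

Proposition~\ref{prop:exist} shows that \eqref{T1} and \eqref{T2} restrict only the choice of threshold. Hence Theorem~\ref{thm} gives both assertions of Theorem~1 of \citet{cao24}, and their Assumption~3 is unnecessary for non-uniform kernels as well.

Theorem~\ref{thm} also recovers the rate of ordinary ABC when $\gamma_1$ does not depend on the level. Given $M>0$, choose $u_T$ with $r_T(u_T)\le\eps_T^D/M$, and put $\lambda_T=4\eps_T/3+u_T$. By \eqref{eq:rate}, the posterior mass of $\{\beta>\lambda_T\}$ is at most $C'/\{(1-\gamma_1)M\}$. By \ref{F3}, so is that of $\{d(\tb,\tb_0)>L\lambda_T^\alpha\}$ once $\lambda_T\le\beta_0$. These are the radii in Theorem~1 of \citet{frazier18}. For $\eps_T\to0$, condition \eqref{T2} says precisely that they can be taken to shrink to zero for every $M$. For $q=\infty$ and $\kappa=1/3$, condition \eqref{T1} is simply $r_T(\eps_T/3)\to0$, which their proof also uses.

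\medskip
\noindent\textit{Remark.} For the uniform kernel, Assumption~\ref{C2} may instead be used at the working threshold itself. Take $s=\eps/3$ and $G=\{h<\eps,\ \beta\le\eps/3\}$. Then $\tb\in G$ and $e\le s$ give $\Delta\le\eps$, so \eqref{eq:box} holds with $k=1$. The proof of Theorem~\ref{thm} is unchanged, with $\gamma_1(\eps_T)$ in the definition of $m_T$.

\section{Toy examples}
\label{sec:toy}

In this section, we show that the theorem becomes false if any of the points made explicit in Section~\ref{sec:main} is dropped: the reading of \ref{F3}, either threshold condition, or the validity of \ref{C2} below the working threshold. Throughout, the prior is uniform, $\theta_0=0$, the metrics are Euclidean, and $\bar x$ is the mean of independent observations $x_{(1)},\dots,x_{(T)}$. Assumptions \ref{F1} and \ref{F2} hold with $c\equiv1$, $q=\infty$ and $D=1$. The first three examples use the uniform kernel and $h\equiv0$, so they satisfy all three assumptions of \citet{cao24} on $h$.

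\subsection{Identification}\label{ex:ident}

Let $\Theta=(-\pi,\pi)$, $b(\theta)=(\sin\theta,\sin2\theta)$, $x_{(t)}\sim\mathcal N(b(\theta),I_2)$ and $S(\xb)=\bar x$. The map $b$ is continuous and injective, and $|\theta|\le\pi\beta/2$ for $|\theta|\le\pi/2$. The substitution $\theta\mapsto\operatorname{sign}(\theta)\pi-\theta$ preserves the prior and exchanges $\{0<|\theta|<\pi/2\}$ with $\{|\theta|>\pi/2\}$. It reflects the second coordinate of $b$, and this reflection preserves the law of $\yb$. Hence $\hat\Pi_\eps(|\theta|>\pi/2\mid\yb)$ has mean $1/2$ for every $T$ and $\eps$.

\subsection{The first threshold condition}

Let $\Theta=[-1,1]$, $x_{(t)}\sim\mathcal N(\theta,\theta^2)$ and $\eps_T=T^{-1/4}$. Put $S(\xb)=(\bar x,2\eps_T)$ if $0<|x_{(1)}|\le T$, and $S(\xb)=(0,0)$ otherwise. With $b(\theta)=(\theta,0)$, the second moment of $e$ is at most $T^{-1}+4\eps_T^2+2T^{-2}\le7\eps_T^2$. We may therefore take $r_T(u)=7\eps_T^2/u^2$, and \eqref{T2} holds. However, $S(\yb)=(0,0)$, so almost surely a simulation is accepted exactly when $|x_{(1)}|>T$. The probability of this event increases with $|\theta|$. Hence $\hat\Pi_{\eps_T}(|\theta|>1/2\mid\yb)\ge1/2$, and \eqref{T1} cannot be omitted.

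\subsection{The second threshold condition}

Let $\Theta=[-1,1]$, $x_{(t)}\sim\mathcal N(\theta,1)$, $b(\theta)=\theta$ and $\eps_T=T^{-1/4}$. Choose an event $B$ of probability $\eps_T$ determined by $x_{(1)}-x_{(2)}$, so that $B$ is independent of $\theta$. Put $S(\xb)=0$ on $B$ and $S(\xb)=\bar x$ otherwise. Then $r_T(u)=\eps_T+1/(Tu^2)$ satisfies \eqref{T1}, and satisfies \eqref{T2} with $O$ in place of $o$.

With probability tending to one, $|S(\yb)|\le\eps_T$, and then every simulation in $B$ is accepted. The marginal density of $\bar x$ is at most $1/2$, so $\E[W]\le2\eps_T$. Hence $\hat\Pi_{\eps_T}(|\theta|>1/2\mid\yb)\ge(\eps_T/2)/(2\eps_T)=1/4$.

\subsection{Assumptions at the working threshold only}

Keep the preceding normal model, put $\ell=T^{-1/4}$, and now let $S(\xb)$ be $\bar x$ rounded to the nearest multiple of $\ell$. Take
\[
K(z)=(1-|z|)_+,\qquad \eps_T=\frac{2\ell}{1-\exp(-T)},\qquad h(\theta)=2\ell\,\I(|\theta|\le1/2).
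\]
Since $h<\eps_T$, the inequality in \ref{C2} holds at level $\eps_T$ with $\gamma_1=0$. Conditions \eqref{T1} and \eqref{T2} hold with $m_T=\eps_T$ and $r_T(u)=P_0(|\bar x|+\ell/2>u)$. With probability tending to one, $S(\yb)=0$. Then $\PP(\Delta<h)\le3\ell/2$ and $\PP(\Delta<\eps_T)\sim5\ell/2$, so \eqref{eq:C3} holds at $\eps_T$ with $\gamma_2=2/3$ for large $T$.

Nevertheless, $W\le\exp(-T)$ when $|\theta|\le1/2$. When $|\theta|>1/2$, we have $W=1$ on $\{|\bar x|<\ell/2\}$, and for large $T$,
\[
P_\theta(|\bar x|<\ell/2)\ge\frac{\ell}{2}\sqrt{\frac{T}{2\pi}}\exp(-T/2)\ge\exp(-T/2).
\]
Hence $\hat\Pi_{\eps_T}(|\theta|\le1/2\mid\yb)\le\exp(-T/2)$. Thus \eqref{eq:C3} at the working threshold cannot replace the use of \ref{C2} at a smaller one.

\section{Conclusion}
\label{sec:conc}

We have derived posterior concentration for ejMCMC by taking expectations in the pointwise bound \eqref{eq:box}. The argument uses one assumption on the discrepancy model and treats uniform and non-uniform kernels together.

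The screening term enters only through the fact that it is nonnegative and at least $k$ on $G$. The same proof therefore applies, with smaller $\kappa$ and $k$, when $h$ is given its own kernel and a threshold proportional to $\eps$. Separate kernels and thresholds are among the extensions suggested by \citet{cao24}. As in their work, Assumption~\ref{C2} is a hypothesis on the fitted model, and we have not verified it for any particular Gaussian process training scheme.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:box}}

The triangle inequality gives $|\Delta-\beta|\le e+s$. If $W>0$, then $\Delta\le\eps$, so $\beta\le\eps+s+e\le4\eps/3+e$. Since $W\le1$, this is the upper bound. If $\tb\in G$ and $e\le s$, then $\Delta\le s/3+2s$ and $h(\tb)<s$. Both lie in $[0,7\kappa\eps/3]$, so $W\ge k$ by \eqref{eq:k}. \qed

\subsection{Proof of Theorem~\ref{thm}}

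(i) Write $\eps=\eps_T$, and take $s$ and $G$ as in Proposition~\ref{prop:box}. Assumption~\ref{C2} at level $s$ and Assumption~\ref{F2} give
\begin{equation}\label{eq:G}
\Pi(G)\ge\{1-\gamma_1(s)\}\,C(s/3)^D=C(\kappa/3)^Dm_T .
\end{equation}
By \ref{F1} and H\"older's inequality,
\[
\PP(e>s\mid\tb\in G)\le\frac{r_T(s)}{\Pi(G)}\int_Gc\,d\Pi\le\frac{c_q\,r_T(s)}{\Pi(G)^{1/q}},
\]
which is at most $1/2$ for large $T$ by \eqref{eq:G} and \eqref{T1}. The hypothesis of Proposition~\ref{prop:box} on $\yb$ fails with probability at most $c(\tb_0)r_T(s)\to0$. When it holds, taking expectations in \eqref{eq:box} yields
\[
\E[W]\ge k\,\Pi(G)/2>0,\qquad
\E[W\,\I(\beta>4\eps/3+u)]\le\PP(e>u)\le\bar c\,r_T(u).
\]
Dividing and using \eqref{eq:G} gives \eqref{eq:rate}.

(ii) By \ref{F3}, $d(\tb,\tb_0)>\delta$ implies $\beta>\eta$, and $\eta\ge4\eps_T/3+\eta/3$ for large $T$. Apply \eqref{eq:rate} with $u=\eta/3$; the bound tends to zero by \eqref{T2}. \qed

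\subsection{Proof of Proposition~\ref{prop:exist}}

For a constant threshold, $m_T$ is a positive constant, and both conditions follow from $r_T(u)\to0$. For integers $j\ge1/\beta_0$, choose strictly increasing $T_j$ such that $r_T(\kappa/j)\le\{1-\gamma_1(\kappa/j)\}j^{-D-1}$ for all $T\ge T_j$. Put $\eps_T=1/j$ for $T_j\le T<T_{j+1}$. Then $\eps_T\to0$ and $r_T(\kappa\eps_T)=o(m_T)$. This gives \eqref{T1} because $m_T\le1$, and \eqref{T2} because $r_T$ is non-increasing. \qed

\end{document}
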